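# A sharp relaxation of convexlikeness in multifunction optimization with parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Luu obtained a Fritz John condition for multifunction optimization problems that are convexlike in a parameter. We allow the midpoint of two image points at distance $d$ to be attained only up to an error of order $d\omega(d)$. The images may vary with the state at a rate $\rho$. Both moduli are concave, and $\rho(t)\ge t$ near zero. Under first-order regularity assumptions on the state variable, the multiplier rule holds for all such problems if and only if
$$\liminf_{t\to0^+}\int_t^{\rho(t)}\frac{\omega(s)}{s}\,ds=0 .$$
If no rate is prescribed, the exact requirement is the Dini condition on $\omega$. Errors in the equality constraint are allowed when it is finite-dimensional and the images are closed and lower semicontinuous. When that constraint carries no error, any finite lower limit gives a rule with an explicit defect constant, which is optimal whenever it is at most one.

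*Key words and phrases.* Multifunction optimization, Fritz John and Kuhn-Tucker conditions, convexlikeness, approximate midconvexity, Dini condition.

## 1. Introduction

In an extremum problem with a state and a parameter, convexity of the images can replace differentiability in the parameter. This is the principle of Ioffe and Tihomirov [6], carried over to vector optimization in [9]. For multifunctions, a Fritz John condition without parameters was given by Corley [2]. Khanh and Luu [7] introduced parameters under a convexlikeness assumption; see also their sequel [8]. This note determines how far that assumption may fail before the multiplier rule is lost.

Let $X,Y,Z,W$ be real Banach spaces and $U$ a set. Let $K\subset Y$ and $M\subset Z$ be convex cones that contain the origin and have interior points. Given $F:X\times U\rightsquigarrow Y$, $G:X\times U\rightsquigarrow Z$ and $p:X\times U\to W$, consider
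$$\min F(x,u),\qquad G(x,u)\cap(-M)\ne\emptyset,\qquad p(x,u)=0.\tag{$\tilde P$}$$

Theories of approximately convex problems already exist [1, 6, 9]. Roughly, they assume that parameters can be mixed with a small weight $\gamma$, with an error negligible in comparison with $\gamma+\|x-x_0\|$. Our basic assumption concerns one state at a time and the single weight $1/2$. It does not imply such an estimate, even when it yields the exact multiplier rule (Example 2). Conversely, our theorems do not contain those theories, which allow errors in an infinite-dimensional state equation.

Theorem 1 below contains Theorem 1 of [7], once three assumptions used in the proof of the latter are added to its statement. Section 3 shows that none of the three can be omitted.

Several tools are borrowed. Summing midpoint errors over dyadic scales is familiar from approximately midconvex functions and multifunctions [3, 12]. Lemma 4 follows Michael's selection argument for paraconvex sets [10]. Brouwer's theorem is used as by Halkin [5], and the finite codimension assumption goes back to [6].

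Products carry the maximum norm. Put $E=Y\times Z\times W$, let $\pi:E\to W$ be the projection, and define
$$\mathcal R(x,u)=(F(x,u)+K)\times(G(x,u)+M)\times\{p(x,u)\},\qquad \mathcal R(x)=\bigcup_{u\in U}\mathcal R(x,u).$$
Fix a feasible $(x_0,u_0)$, together with $f_0\in F(x_0,u_0)$ and $g_0\in G(x_0,u_0)\cap(-M)$. Then $(x_0,u_0;f_0)$ is a *local weak minimum* in the sense of [7] precisely when
$$\mathcal R(x)\cap\big((f_0-\operatorname{int}K)\times(-M)\times\{0\}\big)=\emptyset\quad\text{for all $x$ near }x_0.\tag{1}$$

Write $b_0=(f_0,g_0,0)$. Fix a unit vector $e=(k,m,0)$ with $k\in\operatorname{int}K$ and $m\in\operatorname{int}M$. Let $K^*,M^*$ be the dual cones and $M_0^*=\{\mu\in M^*:\langle\mu,g_0\rangle=0\}$. The convex cone
$$N=\operatorname{int}K\times(\operatorname{int}M+\mathbb R_+g_0)\times\{0\}$$
contains $e$ and is open in $Y\times Z\times\{0\}$. Its dual cone is $K^*\times M_0^*\times W^*$.

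A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. The zero function is allowed. The ratio $\omega(s)/s$ is nonincreasing. We write
$$I(a,b)=\frac1{\ln2}\int_a^b\frac{\omega(s)}s\,ds .$$

**Definition 1.** In the following conditions $x$ ranges over some neighborhood of $x_0$, the points $a,b$ range over some neighborhood of $b_0$, and $d=\|a-b\|$. The multifunction $\mathcal R$ is called

- *$\omega$-starlike* if $\frac12(a+b+d\omega(d)e)\in\mathcal R(x)$ whenever $a\in\mathcal R(x,u_0)$ and $b\in\mathcal R(x)$;
- *$\omega$-convexlike* if $\gamma a+(1-\gamma)b+\frac12d\omega(d)e\in\mathcal R(x)$ whenever $a,b\in\mathcal R(x)$ and $\gamma\in[0,1]$;
- *weakly $\omega$-convexlike* if for $a,b\in\mathcal R(x)$ there is $\xi\in E$ with $\|\xi\|\le d\omega(d)$ and $\frac12(a+b+\xi)\in\mathcal R(x)$.

The second property implies the other two. Only the third permits an error in the equality constraint.

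**Definition 2.** $\mathcal R$ *has sections* if for each $b\in\mathcal R(x_0)$ near $b_0$ there is a map $x\mapsto b(x)\in\mathcal R(x)$, defined near $x_0$ and continuous at $x_0$, with $b(x_0)=b$. The sections are *regular* if each $\pi b(\cdot)$ is Lipschitz near $x_0$.

Let $\rho$ be a modulus with $\rho(t)\ge t$ for small $t$. The sections have *rate $\rho$* if they are defined on a common neighborhood of $x_0$ and satisfy there
$$\|b(x)-b\|\le L\rho(\|x-x_0\|)$$
with a common constant $L$. For *regular sections of rate $\rho$* we also require all $\pi b(\cdot)$ to be $L$-Lipschitz on that neighborhood.

We use two alternative hypotheses, each of which defines a number $\delta$.

**(H1)** $\mathcal R$ has sections and $I(0,1)<\infty$. In this case $\delta:=0$.

**(H2)** $\mathcal R$ has sections of rate $\rho$. In this case $\delta:=\delta(\omega,\rho):=\liminf_{t\to0^+}I(t,\rho(t))$.

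**Definition 3.** A nonempty closed convex cone $\mathcal D\subset X\times Y\times Z$ is an *upper approximation* if, for each $(h,y,z)\in\mathcal D$ and $\varepsilon>0$,
$$\big(f_0+t(y+\varepsilon k),\ g_0+t(z+\varepsilon m),\ p(x_0+th',u_0)\big)\in\mathcal R(x_0+th',u_0)\tag{2}$$
for all $(t,h')$ near $(0,h)$ with $t>0$. Its projection on $X$ is denoted by $D$.

Throughout, $T$ is any convex cone with
$$0\in T\subset\{v\in E:\operatorname{dist}(b_0+\sigma v,\mathcal R(x_0))=o(\sigma)\text{ as }\sigma\to0^+\}.$$
If $\mathcal R(x_0)$ is convex, one may take $T=\mathbb R_+(\mathcal R(x_0)-b_0)$.

## 2. Main results

Let $A=p_x(x_0,u_0)$ and $\kappa\ge0$. We say that the rule $(\mathrm{FJ}_\kappa)$ holds if there is a nonzero $\ell=(\lambda,\mu,\nu)\in K^*\times M_0^*\times W^*$ such that
$$\langle\ell,(y,z,Ah)+v\rangle\ge-\kappa\|v\|\langle\ell,e\rangle\qquad\text{for all }(h,y,z)\in\mathcal D,\ v\in T.\tag{3}$$
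Thus $(\mathrm{FJ}_0)$ is the exact Fritz John condition.

**Theorem 1** (Fritz John necessary condition). *Assume that*

(i) *$p(\cdot,u_0)$ is strictly differentiable at $x_0$;*

(ii) *$\mathcal D$ is an upper approximation and $\operatorname{int}D\neq\emptyset$;*

(iii) *$\mathcal R$ is $\omega$-starlike, and (H1) or (H2) holds with regular sections and $\delta<\infty$;*

(iv) *either $A$ is onto, or $AX$ has finite codimension and $\mathcal R$ is $\omega_1$-convexlike for some modulus $\omega_1$.*

*If $(x_0,u_0;f_0)$ is a local weak minimum of $(\tilde P)$, then $(\mathrm{FJ}_\kappa)$ holds with $\kappa=\exp\delta-1$. In particular, the exact rule holds when $\delta=0$.*

No integral condition is imposed on $\omega_1$. The proof rests on three lemmas.

**Lemma 1.** *Suppose that $\dim W<\infty$, or that $\operatorname{int}D\ne\emptyset$ and $AX$ has finite codimension. If $(\mathrm{FJ}_\kappa)$ fails, then*
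$$C:=\{(y,z,Ah)+v+\kappa\|v\|e:\ (h,y,z)\in\mathcal D,\ v\in T\}+N$$
*is the whole space $E$.*

*Proof.* The triangle inequality and $N+\mathbb R_+e\subset N$ show that $C$ is a convex cone. We claim that it contains a translate of a ball of a closed subspace $E_1$ of finite codimension. If $\dim W<\infty$, this follows from $N\subset C$.

In the other case take $(\bar h,\bar y,\bar z)\in\mathcal D$ with $\bar h\in\operatorname{int}D$. By the Robinson-Ursescu theorem [11], a multifunction between Banach spaces with closed convex graph is lower semicontinuous on the interior of its domain. So there is $\eta>0$ such that each $h\in\bar h+\eta B_X$ has $(h,y,z)\in\mathcal D$ with $\|(y,z)-(\bar y,\bar z)\|\le1$. Here $B_X$ is the unit ball of $X$. For large $r$ it follows that
$$C\supset(\bar y,\bar z,A\bar h)+re+B_Y\times B_Z\times\eta AB_X .$$
An operator range of finite codimension is closed. The open mapping theorem therefore proves the claim with $E_1=Y\times Z\times AX$.

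The span of $C$ contains $E_1$ and is thus closed. If it is proper, a nonzero $\ell\in E^*$ vanishes on $C$. If it equals $E$, adding finitely many segments $(0,c_i]$, $c_i\in C$, to the translated ball shows that $\operatorname{int}C\ne\emptyset$. Hence, in either case, $C\neq E$ yields a nonzero $\ell\in E^*$ that is nonnegative on $C$. Since $N\subset C$ and $0\in\operatorname{cl}N$, this $\ell$ lies in $K^*\times M_0^*\times W^*$ and satisfies (3). ∎

The next lemma provides two scales. The state will move on the scale $t_n$, while image points are chosen on a larger scale $\sigma_n$, where this movement is negligible.

**Lemma 2.** *Assume (H1) or (H2), with $\delta<\infty$. Let $v_1,\dots,v_q\in T$ and $r\ge1$. There are $t_n,\sigma_n\to0^+$, with $\sigma_n/t_n$ a power of $2$ tending to infinity, and maps $b_{in}(x)\in\mathcal R(x)$ on $V_n=\{x:\|x-x_0\|\le rt_n\}$, such that*
$$\sup_{x\in V_n}\|b_{in}(x)-b_0-\sigma_nv_i\|=o(\sigma_n),\tag{4}$$
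$$\limsup_n I(\Lambda t_n,\Lambda\sigma_n)\le\delta\quad\text{for every }\Lambda\ge1.\tag{5}$$
*For regular sections one can also arrange that*
$$(t_n/\sigma_n)\operatorname{Lip}(\pi b_{in}|_{V_n})\to0.\tag{6}$$

*Proof.* Once $\sigma_n$ is chosen, let $b_{in}$ be a section through a point $b_0+\sigma_nv_i+o(\sigma_n)$ of $\mathcal R(x_0)$.

Under (H1), take $\sigma_n=2^{-n}$. Then choose $t_n$ small enough for (4) and, in the regular case, (6). Condition (5) follows from $I(0,\Lambda\sigma_n)\to0$.

Under (H2), choose $t_n\to0^+$ with $I(t_n,\rho_n)\to\delta$, where $\rho_n=\rho(t_n)$. Choose $j_n\to\infty$ with $j_n(\rho_n+\omega(\rho_n))\to0$. Take $\sigma_n\in[j_n\rho_n,2j_n\rho_n)$ such that $\sigma_n/t_n$ is a power of $2$. Then $L\rho(rt_n)\le Lr\rho_n=o(\sigma_n)$ gives (4), and $t_n/\sigma_n\le1/j_n$ gives (6). Since $\omega(s)/s$ is nonincreasing,
$$I(\Lambda t_n,\Lambda\sigma_n)\le I(t_n,\rho_n)+\frac{2\Lambda j_n\omega(\rho_n)}{\ln2},$$
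which gives (5). ∎

**Lemma 3.** *Let $t_n,\sigma_n$ be as in Lemma 2 and $\kappa=\exp\delta-1$. Suppose that $x_n\to x_0$, $a_n\to b_0$, $v^n\to v$, and*
$$a_n\in\mathcal R(x_n,u_0),\qquad a_n+\sigma_nv^n\in\mathcal R(x_n).$$
*If $\mathcal R$ is $\omega$-starlike or weakly $\omega$-convexlike, then for large $n$ there are $\xi_n\in E$ with*
$$a_n+t_n(v^n+\xi_n)\in\mathcal R(x_n),\qquad\limsup_n\|\xi_n\|\le\kappa\|v\|.$$
*In the starlike case one can take $\xi_n\in\mathbb R_+e$.*

*Proof.* Fix $\Lambda>\max\{1,(1+\kappa)\|v\|\}$. Write $\sigma_n=2^Jt_n$ and $s_j=2^{-j}\sigma_n$. Since $\omega(s)\le I(s,2s)$,
$$\Pi_n:=\prod_{j=0}^{J-1}\big(1+\omega(\Lambda s_j)\big)\le\exp I(2\Lambda t_n,2\Lambda\sigma_n).$$
By (5), $\limsup\Pi_n\le1+\kappa$. Hence $\|v^n\|\Pi_n\le\Lambda$ for large $n$.

Start with $w_0=v^n$. Suppose that $a_n+s_jw_j\in\mathcal R(x_n)$ and $\|w_j\|\le\Lambda$. Definition 1, applied to this point and $a_n$, gives $w_{j+1}$ with
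$$a_n+s_{j+1}w_{j+1}\in\mathcal R(x_n),\qquad\|w_{j+1}-w_j\|\le\|w_j\|\,\omega(\Lambda s_j).$$
These inequalities keep $\|w_{j+1}\|\le\|v^n\|\Pi_n\le\Lambda$, so the construction reaches $j=J$. They also give $\|w_J-w_0\|\le(\Pi_n-1)\|v^n\|$. Put $\xi_n=w_J-w_0$. In the starlike case every increment belongs to $\mathbb R_+e$. ∎

*Proof of Theorem 1.* We first observe that (1) excludes sequences with
$$b_0+t_nc_n\in\mathcal R(x_n),\quad x_n\to x_0,\quad t_n\to0^+,\quad\pi c_n=0,\quad\lim c_n\in-N.\tag{7}$$
Indeed, write $c_n=(y_n,z_n,0)$. For some $\gamma\ge0$ and all large $n$ we have $y_n\in-\operatorname{int}K$ and $z_n+\gamma g_0\in-\operatorname{int}M$. Then
$$g_0+t_nz_n=(1-t_n\gamma)g_0+t_n(z_n+\gamma g_0)\in-M,$$
contrary to (1). Assuming that $(\mathrm{FJ}_\kappa)$ fails, we shall construct such sequences.

*Choice of directions.* By Lemma 1, $C=E$, so $AX+\pi T=W$. Choose $v_1',\dots,v_q'\in T$, with $v_1'=0$, whose projections span $W$ modulo $AX$. If $A$ is onto, take $q=1$. Let $v'$ be their arithmetic mean. Since $-v'-\kappa\|v'\|e\in C$, there are $(\bar h,\bar y,\bar z)\in\mathcal D$ and $v''\in T$ with
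$$(\bar y,\bar z,A\bar h)+v'+v''+\kappa(\|v'\|+\|v''\|)e\in-N .$$
Put $v_i=v_i'+v''\in T$, and let $v=v'+v''$ be their mean. Then
$$c:=(\bar y,\bar z,A\bar h)+v+\kappa\|v\|e\in-N,\qquad AX+\operatorname{span}\{\pi(v_i-v_1)\}=W.\tag{8}$$
Fix $\varepsilon>0$ with $c+\varepsilon e\in-N$, and apply Lemma 2 with $r=\|\bar h\|+1$.

*The equality constraint.* Let $\bar\alpha=(1/q,\dots,1/q)$. On the ball of radius one about $(\bar h,\bar\alpha)$ in $X\times\{\alpha\in\mathbb R^q:\sum\alpha_i=1\}$ define
$$\mathcal P_n(h,\alpha)=\Big(\frac1{t_n}-\frac1{\sigma_n}\Big)p(x_0+t_nh,u_0)+\frac1{\sigma_n}\sum_i\alpha_i\,\pi b_{in}(x_0+t_nh),$$
$$\mathcal P(h,\alpha)=Ah+\sum_i\alpha_i\pi v_i .$$
By (i), (4) and (6), both the supremum norm and the Lipschitz constant of $\mathcal P_n-\mathcal P$ tend to zero. By (8), $\mathcal P(\bar h,\bar\alpha)=0$ and the linear part of $\mathcal P$ is onto.

Graves' theorem [4] says that all sufficiently small Lipschitz perturbations of a bounded linear surjection between Banach spaces are open at a common linear rate. Precisely, for some $\beta>0$, the image of every ball of radius $s$ in their domain contains the ball of radius $\beta s$ about the image of its center. Consequently, for large $n$ there are $(h_n,\alpha_n)\to(\bar h,\bar\alpha)$ with $\mathcal P_n(h_n,\alpha_n)=0$. Set $x_n=x_0+t_nh_n$.

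*Passage from $\sigma_n$ to $t_n$.* The weights $\alpha_{in}$ are eventually positive, and there are $\varepsilon_n=o(\sigma_n)$ such that
$$b_n:=\sum_i\alpha_{in}b_{in}(x_n)+\varepsilon_ne\in\mathcal R(x_n).$$
For $q=1$ take $\varepsilon_n=0$. For $q>1$ apply $\omega_1$-convexlikeness $q-1$ times, to points at distance $O(\sigma_n)$ from $b_0$.

By (2), for large $n$,
$$a_n:=\big(f_0+t_n(\bar y+\varepsilon k),\ g_0+t_n(\bar z+\varepsilon m),\ p(x_n,u_0)\big)\in\mathcal R(x_n,u_0).$$
Since $a_n-b_0=O(t_n)$, (4) gives $v^n:=(b_n-a_n)/\sigma_n\to v$. Lemma 3 provides $\beta_n\ge0$ with $\limsup\beta_n\le\kappa\|v\|$ and
$$b_0+t_nc_n:=a_n+t_n(v^n+\beta_ne)\in\mathcal R(x_n).$$
As $\mathcal R(x_n)+\mathbb R_+e\subset\mathcal R(x_n)$, we may increase $\beta_n$ so that $\beta_n\to\kappa\|v\|$. Then $\pi c_n=\mathcal P_n(h_n,\alpha_n)=0$ and $c_n\to c+\varepsilon e\in-N$. This is (7), a contradiction. ∎

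We now allow errors in the equality constraint as well. No surjectivity or Lipschitz assumption is needed.

**Theorem 2.** *Assume that*

(i) *$\dim W<\infty$ and $p(\cdot,u_0)$ is Fréchet differentiable at $x_0$;*

(ii) *$\mathcal D$ is an upper approximation;*

(iii) *$\mathcal R$ is weakly $\omega$-convexlike, and (H1) or (H2) holds with $\delta=0$;*

(iv) *$\mathcal R$ is lower semicontinuous and closed-valued near $x_0$.*

*If $(x_0,u_0;f_0)$ is a local weak minimum of $(\tilde P)$, then $(\mathrm{FJ}_0)$ holds.*

Let $\Delta$ be the standard simplex in $\mathbb R^q$, with $q$ fixed.

**Lemma 4.** *Under (iii) and (iv) of Theorem 2, the following hold for all sufficiently small $d,r>0$, provided the states and image points involved are sufficiently near $x_0$ and $b_0$.*

(a) *If $b_1,\dots,b_q\in\mathcal R(x)$ have mutual distances at most $d$, their convex hull lies within distance $4qd\,\omega(2d)$ of $\mathcal R(x)$.*

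(b) *Let $x(\cdot):\Delta\to X$ and $\zeta_0:\Delta\to E$ be continuous, with $\operatorname{dist}(\zeta_0(\alpha),\mathcal R(x(\alpha)))<r$ on $\Delta$. Then there is a continuous $\zeta$ with $\zeta(\alpha)\in\mathcal R(x(\alpha))$ and $\|\zeta(\alpha)-\zeta_0(\alpha)\|\le2r$ on $\Delta$.*

*Proof.* (a) Put $\theta=\omega(2d)$ and assume $4q\theta<1$. Given $a,b\in\mathcal R(x)$ with $\|a-b\|\le2d$, repeatedly insert the approximate midpoints of Definition 1 between consecutive points. After $j$ steps, consecutive points are at distance at most $2d(3/4)^j$. The piecewise affine paths obtained at steps $j$ and $j+1$ therefore differ by at most $\theta d(3/4)^j$. Summing shows that all inserted points stay near $b_0$ and that the segment $[a,b]$ lies within $4\theta d$ of $\mathcal R(x)$.

Suppose a convex combination of $b_1,\dots,b_i$ is within $4(i-1)\theta d<d$ of $\mathcal R(x)$. An almost nearest point of $\mathcal R(x)$ is then within $2d$ of $b_{i+1}$. The estimate for segments gives the bound $4i\theta d$ for combinations of $i+1$ points. Induction proves (a).

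(b) For each $\alpha$ choose $b_\alpha\in\mathcal R(x(\alpha))$ and an open neighborhood $O_\alpha$ of $\alpha$ such that
$$\|b_\alpha-\zeta_0(\beta)\|<r,\qquad\operatorname{dist}(b_\alpha,\mathcal R(x(\beta)))<r/8\qquad(\beta\in O_\alpha).$$
Triangulate $\Delta$ so finely that the star of each vertex lies in some $O_\alpha$, and assign the corresponding $b_\alpha$ to that vertex. The piecewise affine extension $\zeta_1$ satisfies $\|\zeta_1-\zeta_0\|<r$.

Each $\zeta_1(\beta)$ is within $r/8$ of a convex combination of at most $q$ points of $\mathcal R(x(\beta))$ with mutual distances at most $3r$. By (a),
$$\operatorname{dist}(\zeta_1(\beta),\mathcal R(x(\beta)))\le r/8+12qr\,\omega(6r)<r/2 .$$
Repeat with $r/2,r/4,\dots$. The resulting maps converge uniformly, and closedness of the values completes the proof. ∎

*Proof of Theorem 2.* Suppose $(\mathrm{FJ}_0)$ fails. Let $q=\dim W+1$, and choose affinely independent $w_1,\dots,w_q\in W$ with sum zero. Lemma 1 gives $(h_i,y_i,z_i)\in\mathcal D$ and $v_i\in T$ with
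$$c_i:=(y_i,z_i,Ah_i)+v_i\in(0,0,w_i)-N .$$
For $\alpha\in\Delta$ write $h(\alpha)=\sum\alpha_ih_i$, and similarly for $y,z,v,w,c$. At the barycenter $\bar\alpha$ we have $c(\bar\alpha)\in-N$.

Apply Lemma 2 with $r=1+\max\|h_i\|$. We claim that
$$\sup_{\alpha\in\Delta}\operatorname{dist}\big(b_0+t_nc(\alpha),\ \mathcal R(x_0+t_nh(\alpha))\big)=o(t_n).\tag{9}$$
By compactness it suffices to estimate the distance along any subsequence and any $\alpha_n\to\alpha$. Put $x_n=x_0+t_nh(\alpha_n)$ and fix $\varepsilon>0$. By (2) and (i), $\mathcal R(x_n,u_0)$ contains a point
$$a_n=b_0+t_n\big((y(\alpha),z(\alpha),Ah(\alpha))+\varepsilon e\big)+o(t_n).$$
By (4) and Lemma 4(a), $\mathcal R(x_n)$ contains a point $a_n+\sigma_nv^n$ with $v^n\to v(\alpha)$. Lemma 3, with $\kappa=0$, shows that it also contains a point $b_0+t_n(c(\alpha_n)+\varepsilon e)+o(t_n)$. Since $\varepsilon$ is arbitrary, (9) follows.

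Lemma 4(b) now gives continuous maps $\tilde c_n:\Delta\to E$, converging uniformly to $c(\cdot)$, such that
$$b_0+t_n\tilde c_n(\alpha)\in\mathcal R(x_0+t_nh(\alpha)).$$
The map $w(\cdot)=\pi c(\cdot)$ is an affine homeomorphism of $\Delta$ onto a neighborhood $\Sigma$ of zero in $W$. For large $n$, the map $w(\alpha)\mapsto w(\alpha)-\pi\tilde c_n(\alpha)$ sends $\Sigma$ into itself. Brouwer's theorem yields $\alpha_n$ with $\pi\tilde c_n(\alpha_n)=0$. Then $w(\alpha_n)\to0$, so $\tilde c_n(\alpha_n)\to c(\bar\alpha)\in-N$. We have again obtained (7), a contradiction. ∎

A Slater type qualification, as in [7], gives a Kuhn-Tucker condition.

**Theorem 3.** *Let the assumptions of Theorem 1 or Theorem 2 hold at a local weak minimum, and let $\kappa=\exp\delta-1$. Suppose that $AD+\pi T=W$ and that some $(h,y,z)\in\mathcal D$ and $v=(v_Y,v_Z,v_W)\in T$ satisfy*
$$Ah+v_W=0,\qquad z+v_Z+\kappa\|v\|m\in-(\operatorname{int}M+\mathbb R_+g_0).$$
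*Then $\lambda\ne0$ in (3).*

*Proof.* Let $\lambda=0$. A nonzero $\mu\in M_0^*$ is positive on the open cone $\operatorname{int}M+\mathbb R_+g_0$, so (3) at the given point forces $\mu=0$. Then $\nu\ge0$ on $AD+\pi T=W$. Hence $\ell=0$, a contradiction. ∎

We next show that neither the integral conditions nor the constant can be improved.

**Theorem 4.** *Let $\omega,\rho$ be moduli with $\rho(t)\ge t$ for small $t$ and $\delta=\delta(\omega,\rho)\in(0,\infty]$. Let $0<\kappa'<\min\{1,\exp\delta-1\}$. There is a single-valued problem with $X=Y=Z=\mathbb R$, $W=\{0\}$ and a local minimum with $x_0=0$, $b_0=0$, such that*

(a) *$(F,G)(\cdot,u_0)$ is linear, $\mathcal R(0)$ is a convex cone, and $\mathcal R$ is lower semicontinuous, is closed-valued and has regular sections of rate $\rho$;*

(b) *$\mathcal R$ is $\omega$-starlike and $7\omega$-convexlike;*

(c) *with $\mathcal D$ the graph of $(F,G)(\cdot,u_0)$ and $T=\mathcal R(0)$, the rule $(\mathrm{FJ}_\kappa)$ fails for every $\kappa<\kappa'$.*

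*If closedness is not required, $F$ and $G$ can be chosen polynomial in $x$ for every $u$.*

*Proof.* Take $K=M=\mathbb R_+$ and $k=m=1$. In $Y\times Z$ use the coordinates $[s,r]=(r+s,r-s)$. Then
$$\|[s,r]\|=|s|+|r|,\qquad e=[0,1],\qquad K\times M=\{[s,r]:r\ge|s|\}.$$

*Construction.* Choose $\theta\in(0,1)$ with $\exp(\theta\delta)>1+\kappa'$. Put $\varphi_x(\tau)=0$ for $\tau\ge\rho(|x|)$, and
$$1+\varphi_x(\tau)=\min\big\{1+\kappa',\ \exp\big(\theta I(\tau,\rho(|x|))\big)\big\}\qquad\text{for }0<\tau<\rho(|x|).$$
Set $\psi_x(s)=\int_0^{s^+}\varphi_x(\tau)\,d\tau$, where $s^+=\max\{s,0\}$. This function is jointly continuous, is $\kappa'$-Lipschitz in $s$, and satisfies $0\le\psi_x\le\kappa'\rho(|x|)$. For small $x>0$, the choice of $\theta$ gives $\varphi_x=\kappa'$ on $(0,x]$. Hence
$$\psi_x(x)\ge\kappa'x\quad\text{for all $x$ near }0.\tag{10}$$

Let $U=\mathbb R$, $u_0=0$, $a(x)=[-x,-\kappa'x]$ and
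$$(F,G)(x,u)=a(x)+[u,\psi_x(u)].$$
Then $\mathcal R(x)=a(x)+\{[s,r]:r\ge\psi_x(s)\}$. The maps $b(x)=b+a(x)+\rho(|x|)e$ are sections of rate $\rho$, and (a) follows.

*Minimality and (c).* If $(F,G)(x,u)=[s,r]$ with $x$ small, then $s=u-x$. By (10),
$$r\ge\psi_x(u)-\psi_x(x)\ge-\kappa'|s|.$$
The inequalities $F\le0$ and $G\le0$ together mean $r\le-|s|$, so they force $s=r=0$. The origin is therefore a local minimum.

Normalize a multiplier in (3) by $\lambda+\mu=1$. It vanishes on $a(\mathbb R)$, so $\langle\ell,[s,r]\rangle=r-\kappa's$. Taking $v=[1,0]$ gives $\kappa\ge\kappa'$.

*Starlikeness.* Translate by $-a(x)$ and omit the index $x$. Let $a=[s',r']$ with $r'\ge|s'|$, let $b=[s,r]$ with $r\ge\psi(s)$, and let $d=\|a-b\|>0$. We show that
$$\Gamma:=2\psi\Big(\frac{s+s'}2\Big)-r-r'<d\omega(d)\tag{11}$$
when $b$ is small. Since $\omega>0$ on $(0,\infty)$, we may assume $\Gamma>0$. The Lipschitz property gives
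$$\Gamma\le2\psi(s/2)-\psi(s)-(1-\kappa')r',$$
so $s>0$. Put $d_0=s+\psi(s)\le\|b\|$. Since $I(\tau/2,\tau)\le\omega(\tau)$, we have $1+\varphi(\tau/2)\le(1+\varphi(\tau))\exp(\theta\omega(\tau))$. Therefore
$$2\psi(s/2)-\psi(s)=\int_0^s\big(\varphi(\tau/2)-\varphi(\tau)\big)\,d\tau\le d_0\big(\exp(\theta\omega(d_0))-1\big).$$
As $d_0\to0$, it follows, uniformly in $x$, that
$$\Gamma\le(\theta+o(1))\,d_0\omega(d_0),\qquad r'=o(d_0).$$
Thus $d\ge d_0-2r'=(1-o(1))d_0$. By concavity, $d\omega(d)\ge(1-o(1))d_0\omega(d_0)$. Since $\theta<1$, this proves (11).

*Convexlikeness.* The function $\varphi$ is locally absolutely continuous on $(0,\infty)$, and $0\le-\varphi'(\tau)\le3\omega(\tau)/\tau$ almost everywhere. Consider an interval with endpoints $s_1<s_2$ and length at most $d$. If $s_2\le0$, then $\psi$ vanishes on it. Otherwise, $\psi$ exceeds the convex function $\psi(s_1^+)+\varphi(s_2)(s-s_1^+)^+$ there by an amount between zero and
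$$\int_{s_1^+}^{s_2}(\tau-s_1^+)(-\varphi'(\tau))\,d\tau\le3\int_{s_1^+}^{s_2}\omega(\tau-s_1^+)\,d\tau\le3d\omega(d).$$
So $\psi$ satisfies the convexity inequality with error at most $3d\omega(d)<\frac72d\omega(d)$. This proves (b).

*Polynomial data.* Let $U$ consist of $u_0$ and all pairs $(s,Q)$, where $s\in\mathbb R$ and $Q$ is a polynomial with $Q(x)>\psi_x(s)$ for $|x|\le1$. Put
$$(F,G)(x,u_0)=a(x),\qquad(F,G)(x,(s,Q))=a(x)+[s,Q(x)].$$
By the Weierstrass theorem, for $|x|\le1$ the new $\mathcal R(x)$ consists of $a(x)$ and the interior of the old one. The same sections work for $|x|\le 1$. The inequalities proving (b) are strict for $d>0$, so (b) persists. Finally, (3) extends to $\operatorname{cl}T$, so (c) persists. ∎

In particular, the constant $\exp\delta-1$ in Theorem 1 is optimal whenever it is at most one.

**Corollary.** *Fix $\omega$. Consider the local weak minima satisfying the assumptions of Theorem 1, or those of Theorem 2, with the restrictions on $I(0,1)$ and $\delta$ removed. The rule $(\mathrm{FJ}_0)$ holds for all of them if and only if the corresponding condition below is satisfied.*

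| Sections | Necessary and sufficient condition |
|---|---|
| of a given rate $\rho$ | $\liminf_{t\to0^+}\int_t^{\rho(t)}\omega(s)s^{-1}ds=0$ |
| of rate $t$ | none: every modulus $\omega$ is admissible |
| of rate $t^\beta$, $0<\beta<1$ | $\liminf_{s\to0^+}\omega(s)\ln(1/s)=0$ |
| with no prescribed rate | $\int_0^1\omega(s)s^{-1}ds<\infty$ |

*Proof.* In the first and last rows, sufficiency is given by Theorems 1 and 2. If $\delta(\omega,\rho)>0$, Theorem 4 applied to $\omega/7$ gives an $\omega$-convexlike counterexample. This proves the first row, of which the second is a special case. The third follows from
$$(1-\beta)\,\omega(t)\ln\frac1t\le\int_t^{t^\beta}\frac{\omega(s)}s\,ds\le\frac{1-\beta}\beta\,\omega(t^\beta)\ln\frac1{t^\beta}.$$

If $I(0,1)=\infty$, define $\rho_0(t)>t$ by $I(t,\rho_0(t))=1$. This function is increasing and tends to zero with $t$. The least concave majorant $\rho$ of $\min\{\rho_0,1\}$ is a modulus with $\delta(\omega,\rho)\ge1$. The first row then supplies a counterexample. ∎

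**Remark.** The paper [7] also considers the problem $(P)$, whose constraint is $G(x,u)\subset-M$. For it, choose $g_0\in-M$ with $G(x_0,u_0)\subset g_0-M$, and replace the middle factor of $\mathcal R(x,u)$ by $\{z:G(x,u)\subset z-M\}$. Local weak minimality is again (1), and still $b_0\in\mathcal R(x_0,u_0)$ and $\mathcal R(x)+\mathbb R_+e\subset\mathcal R(x)$. Theorems 1–3 therefore hold for $(P)$, with the same proofs, when their hypotheses refer to this $\mathcal R$.

## 3. Remarks

We first compare Theorem 1 with [7, Theorem 1]. The proof of that theorem uses three properties absent from its statement:

1. regularity of $p(\cdot,u)$ for $u\ne u_0$, needed there for the Lusternik theorem;
2. the strong lower semicontinuity of $F(\cdot,u)$ with $F(x_0,u)$, and of $G(\cdot,u)$ with $G(x_0,u)$, also for $u=u_0$;
3. an interior point of the common domain of the two Clarke derivatives.

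Add these to the hypotheses of [7], asking in the first only that $p(\cdot,u)$ be Lipschitz near $x_0$. The set
$$\mathcal D=\{(h,y,z):y\in D_xF(x_0,u_0;f_0)h,\ z\in D_xG(x_0,u_0;g_0)h\}$$
is a closed convex cone. Uniform differentiability, applied with the neighborhoods $\varepsilon k-\operatorname{int}K$ and $\varepsilon m-\operatorname{int}M$, shows that it is an upper approximation.

Strong lower semicontinuity gives regular sections $(y+\varepsilon(x)k,\ z+\varepsilon(x)m,\ p(x,u))$, with $\varepsilon(x)\to\varepsilon(x_0)=0$. Convexlikeness in $(U,\{u_0\})$ makes $\mathcal R$ $0$-starlike, and convexlikeness at $x_0$ makes $\mathcal R(x_0)$ convex. Thus Theorem 1 applies with $\omega=0$. For $T=\mathbb R_+(\mathcal R(x_0)-b_0)$, inequality (3) gives the conclusion of [7].

**Example 1.** None of the three additions can be omitted. Each problem below satisfies the stated hypotheses of [7, Theorem 1] and the other two additions, and has a local weak minimum with $x_0=0$, $f_0=0$. Unless otherwise specified, $K=M=\mathbb R_+$ and $G\equiv-1$, which forces $\mu=0$.

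(1) Compose the radial retraction of $\ell^2$ onto its unit ball with the Kakutani type map $y\mapsto(1-\|y\|,y_1,y_2,\dots)$. This gives a bounded continuous map $S$ without fixed points. Take $X=W=\mathbb R\times\ell^2$, $U=[0,1]$, $u_0=0$, $F=-u$ and
$$p((s,y),u)=\big(s-u,\ y-us\,S(y/s^2)\big),$$
where the last term is zero for $s=0$. Only the origin is feasible. Since $A$ is the identity, the multiplier rule gives $\nu=0$, and then $\lambda=0$. Here $p$ is continuous, and affine in $u$. So the example also shows that $\dim W<\infty$ is needed in Theorem 2.

(2) Take $X=\mathbb R$, $W=\{0\}$, $U=\{u_0\}$ and $F(x)=x$. Let $G(x)=\{-x\}$ for $x\ne0$, $G(0)=\{0,-1\}$ and $g_0=0$. The value $-1$ forces $\mu=0$, and then $\lambda=0$.

(3) Take $X=\ell^2\times\ell^2$, $W=\ell^2$, $U=\{u_0\}$, $p(a,b)=b$ and $K=\mathbb R_+\times\mathbb R$. Put $D=\{(a,b):b_n=a_n/n\text{ for all }n\}$. Let $F_1(a,b)=\sum a_n/n$ for $b\ne0$, and $F_1(a,0)=0$. Let $F_2$ equal $0$ on $D$ and $1$ elsewhere. The Clarke derivative of $F=(F_1,F_2)$ has domain $D$ and equals $(\sum a_n/n,0)$ there. The rule requires $\lambda_2=0$ and $\nu_n=-\lambda_1$ for all $n$. As $\nu\in\ell^2$, all multipliers vanish.

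Our last example gives the exact rule in a case where the mixing error is not $o(\gamma+\|x-x_0\|)$.

**Example 2.** Let $s_n=\exp(-n!)$, $\rho(t)=\sqrt t$ and
$$\omega(s)=\sum_{n\ge1}\frac1{n!}\min\{1,s/s_n\}.$$
Since $\omega(s_n^2)\le2s_n+2/(n+1)!$, we have $\omega(s_n^2)\ln(1/s_n^2)\to0$. Hence $\delta(\omega,\rho)=0$.

Define $\psi_x$ as in the proof of Theorem 4, with $\theta=1/2$ and $\kappa'=1/3$, and set $(F,G)(x,u)=[u-x,\psi_x(u)]$. The origin is a minimum because $F+G\ge0$. The proofs of (a) and (b) in Theorem 4 apply unchanged, so the hypotheses of Theorems 1 and 2 hold with $\delta=0$.

On the other hand, $I(s_n,\sqrt{s_n})\ge1/(2\ln2)$, which gives $\psi_x(x)=x/3$ at $x=s_n$. For $\gamma=x=s_n$, the point
$$(1-\gamma)(F,G)(x,0)+\gamma(F,G)(x,1)$$
is therefore at distance at least $x/3-x^{3/2}$ from $\mathcal R(x)$.

## References

1. E. R. Avakov, G. G. Magaril-Il'yaev and V. M. Tikhomirov, *Lagrange's principle in extremum problems with constraints*, Russian Math. Surveys **68** (2013), 401–433.
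2. H. W. Corley, *Optimality conditions for maximizations of set-valued functions*, J. Optim. Theory Appl. **58** (1988), 1–10.
3. C. González, K. Nikodem, Zs. Páles and G. Roa, *Bernstein–Doetsch type theorems for set-valued maps of strongly and approximately convex and concave type*, arXiv:1401.3190.
4. L. M. Graves, *Some mapping theorems*, Duke Math. J. **17** (1950), 111–114.
5. H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control **12** (1974), 229–236.
6. A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.
7. P. Q. Khanh and L. M. Luu, *On necessary optimality conditions in multifunction optimization with parameters*, Acta Math. Vietnam. **25** (2000), 125–136.
8. P. Q. Khanh and L. M. Luu, *Multifunction optimization problems involving parameters: necessary optimality conditions*, Optimization **51** (2002), 577–595.
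9. P. Q. Khanh and T. H. Nuong, *On necessary optimality conditions in vector optimization problems*, J. Optim. Theory Appl. **58** (1988), 63–81.
10. E. Michael, *Paraconvex sets*, Math. Scand. **7** (1959), 372–376.
11. S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. **1** (1976), 130–143.
12. Jacek Tabor and Józef Tabor, *Generalized approximate midconvexity*, Control Cybernet. **38** (2009), 655–669.
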